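\documentclass[final,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Su}{Su}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\begin{frontmatter}
\title{On the Granularity of Weighted Fuzzy Rough Sets with Many Independent Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fuzzy rough approximation can be read as a consistent set of rules when it is a union of fuzzy granules. Four fuzzy quantifier-based models that weight objects by similarity (WOWAC, WOWAS, YWIC and YWIS) are known to lack this property, yet in experiments they come close to it, to very different degrees. In this paper, we ask how many attributes a dataset needs for them to have it exactly. We consider $n$ random objects with $m$ independent attributes whose densities on $[0,1]$ are bounded above and away from zero. We use the \L ukasiewicz connectives, the attribute-averaged similarity relation and a fixed S-shaped quantifier. With high probability, YWIS is granular for all concepts once $m$ exceeds a constant that does not depend on $n$. The other models are granular once $m\geq(\kappa+\varepsilon)\log n/\log\log n$, where $\kappa=2$ for both WOWA models, $\kappa=4/3$ for YWIC, and $\kappa=1$ for YWIC on crisp concepts. For uniform attributes and a sufficiently strict quantifier, all three constants are optimal. In that setting we also find the order of the largest inconsistency, and the exponent of the number of inconsistent elements, below each threshold.
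\end{abstract}
\end{frontmatter}

\section{Introduction}
Rough sets \cite{pawlak} describe a concept through a lower and an upper approximation, and fuzzy rough sets \cite{dubois} carry this idea over to data in which similarity and membership are matters of degree. The classical lower approximation asks that all objects similar to a given one belong to the concept, which makes it sensitive to a single mislabelled object. Fuzzy quantifier-based fuzzy rough sets (FQFRS) \cite{fqfrs} therefore replace ``all'' by ``almost all''. In the WOWA and YWI models, which build on \cite{torra} and \cite{yager}, the quantifier also weights the objects by their similarity. Each has a Choquet version (WOWAC, YWIC) and a Sugeno version (WOWAS, YWIS).

For rule induction, an approximation should be granularly representable: it should be a union of fuzzy granules, each of which stands for one rule. The classical approximations have this property \cite{degang}, and Palangeti\'c et al.\ \cite{palangetic} established it for OWA-based approximations under D-convex left-continuous t-norms. Theerens and Cornelis \cite{source} went on to Choquet and Sugeno integrals with a fixed measure, and gave a counterexample for each of the four weighted models. Their experiments show a pattern that these counterexamples do not explain. The inconsistencies are always small on average. They are largest for the WOWA models, much smaller for YWIC, and essentially absent for YWIS.

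All four counterexamples in \cite{source} have a single attribute. Moreover, among the twenty datasets used there, the five with the largest YWIC error are precisely the five with at most seven attributes. This suggests a question which, to our knowledge, has not been considered: \emph{how many attributes does it take to make the weighted models granular?}

In this paper, we answer this question for $n$ random objects with $m$ independent attributes whose densities are bounded above and away from zero. We keep the connectives, the relation and the quantifiers $\Lambda_{(\alpha,1)}$ of the experiments in \cite{source}, with $\alpha<1$ fixed and deterministic attribute scales. Table~\ref{tab} summarizes the results. Above the listed number of attributes, with high probability, the lower approximations of all concepts of the listed kind are granularly representable at once, so nothing is assumed about the labels. For uniform attributes with scale $\sigma>1-\alpha$, the first three rows are sharp, and a concept defined by one attribute already attains each of them. The order in the table (WOWA, then YWIC, then YWIS) is the one seen in the experiments.

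\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|c|c}
Model & Concepts & Attributes & Largest defect & $\theta$\\ \hline
WOWAC, WOWAS & crisp or fuzzy & $2\log n/\log\log n$ & $m^{-1}$ & $1$\\
YWIC & fuzzy & $\frac43\log n/\log\log n$ & $m^{-3/2}$ & $3/2$\\
YWIC & crisp & $\log n/\log\log n$ & $m^{-2}$ & $2$\\
YWIS & crisp or fuzzy & a constant & $0$ & --
\end{tabular}
\caption{Thresholds for granularity, and the order $m^{-\theta}$ of the largest inconsistency below the threshold, for $m$ larger than a constant. The entries are upper bounds for all random datasets of Definition~\ref{def:random}. The first three rows are sharp for uniform attributes with $1-\alpha<\sigma$.}
\label{tab}
\end{table}

The concentration of similarities in high dimension is well known, both as an obstacle to similarity search \cite{beyer,pestov} and as an aid to separation \cite{gorban}. It does not by itself give granularity, which is an exact inequality for every pair of objects, however close. We show that the inequality can only fail for two objects that nearly coincide in almost all attributes, and that each model prescribes how nearly. The thresholds then come from counting close pairs, as is usual for random geometric graphs \cite{penrose}.

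Section~\ref{sec:prelim} recalls the models and introduces random datasets. Section~\ref{sec:weights} estimates how the weights vary between objects. Section~\ref{sec:ywis} proves the granularity of YWIS, and Section~\ref{sec:upper} treats the other three models. Section~\ref{sec:lower} constructs counterexamples below the thresholds and returns to the experiments. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Granularly representable fuzzy sets}
Let $X$ be a set of $n$ objects. We write $t_+=\max(t,0)$ and $\av f=\frac1n\sum_{x\in X}f(x)$. Throughout, we use the \L ukasiewicz t-norm $\mathcal T(s,t)=(s+t-1)_+$ and its residual implicator $\mathcal I(s,t)=1-(s-t)_+$. A fuzzy relation $R$ on $X$ is a $\mathcal T$-equivalence relation exactly when $d=1-R$ is a pseudometric, and we only consider such relations. The foreset of $y$ is $Ry(x)=R(x,y)$, and the classical lower approximation of a fuzzy set $F$ is
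\[
(\underline{apr}_RF)(y)=\min_{z\in X}\mathcal I(R(z,y),F(z)).
\]
A \emph{fuzzy granule} is a fuzzy set $y\mapsto\mathcal T(t,R(x,y))$ with $x\in X$ and $t\in[0,1]$. A union of fuzzy granules is called \emph{granularly representable}.

\begin{prop}[\cite{degang}]
A fuzzy set $F$ is granularly representable if and only if $\underline{apr}_RF=F$, that is, if and only if $F(y)-F(z)\leq d(y,z)$ for all $y,z\in X$.
\end{prop}

\subsection{The WOWA and YWI models}
The Choquet and Sugeno integrals of $f\geq0$ with respect to a normalized monotone measure $\mu$ are \cite{wang}
\[
\Ch_\mu(f)=\int_0^\infty\mu(f>t)\diff t,\qquad
\Su_\mu(f)=\sup_{t>0}\min\bigl(t,\mu(f\geq t)\bigr).
\]
The first formula shows that
\begin{equation}\label{eq:comon}
\Ch_\mu(f+b\one_E)=\Ch_\mu(f)+b\,\mu(E)\quad\text{if $b\geq0$ and $f$ vanishes outside $E$.}
\end{equation}

We fix $\alpha\in[0,1)$ and put $\tau=1-\alpha$. Zadeh's S-function $\Lambda=\Lambda_{(\alpha,1)}$ is given by $\Lambda(p)=1-\Gamma(1-p)$, where
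\[
\Gamma(p)=\begin{cases}
2p^2/\tau^2 & 0\leq p\leq\tau/2,\\
1-2(\tau-p)^2/\tau^2 & \tau/2\leq p\leq\tau,\\
1 & \tau\leq p.
\end{cases}
\]
With $G=4/\tau^2$, both $\Gamma$ and $\Gamma'$ are $G$-Lipschitz, and
\begin{equation}\label{eq:gamma}
0\leq\Gamma'(p)\leq Gp,\qquad \Gamma'(p)^2\leq2G\bigl(1-\Gamma(p)\bigr).
\end{equation}
For $y\in X$ and $E\subseteq X$, define
\[
r_y=\av{Ry},\quad v_y=\av{|Ry-r_y|},\quad
\pi_y(E)=\frac{\av{Ry\,\one_E}}{r_y},\quad
\pi^*_y(E)=\max_{|F|=|E|}\pi_y(F).
\]

\begin{defn}[\cite{fqfrs,source}]
The lower approximation $L_A(y)$ of a fuzzy set $A$ is the integral of $x\mapsto\mathcal I(R(x,y),A(x))$ with respect to
\[
\mu_y(E)=\Lambda(\pi_y(E))\ \text{ (WOWA)}\qquad\text{or}\qquad
\mu_y(E)=\Lambda\Bigl(\min_{|F|=|E|}\pi_y(F)\Bigr)\ \text{ (YWI)}.
\]
The Choquet integral gives WOWAC and YWIC, and the Sugeno integral gives WOWAS and YWIS.
\end{defn}

It is convenient to work with $U_A=1-L_A$. For both integrals, taking the complement amounts to complementing the integrand and passing to the dual measure $\nu_y(E)=1-\mu_y(X\setminus E)$. Hence $U_A(y)$ equals $\Ch_{\nu_y}(f_y)$ or $\Su_{\nu_y}(f_y)$, where
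\begin{equation}\label{eq:dual}
f_y=(Ry-A)_+,\qquad \nu_y=\Gamma\circ\pi_y\ \text{ (WOWA)},\qquad \nu_y=\Gamma\circ\pi_y^*\ \text{ (YWI)}.
\end{equation}

\begin{defn}
The \emph{defect} of $y\in X$ for the concept $A$ is
\[
e_A(y)=L_A(y)-(\underline{apr}_RL_A)(y)=\max_{z\in X}\bigl(U_A(z)-U_A(y)-d(y,z)\bigr)\geq0,
\]
and $y$ is \emph{inconsistent} for $A$ if $e_A(y)>0$. Fix a model and a class of concepts, either all crisp or all fuzzy subsets of $X$. A pair $(y,z)$ is \emph{violating} if $U_A(z)-U_A(y)>d(y,z)$ for some $A$ in the class. We write $N$ for the number of elements that are inconsistent for some $A$ in the class, and call the model \emph{granular} for the class if $N=0$.
\end{defn}

The error reported in \cite{source} is the average of $\av{e_A}$ over the decision classes $A$.

\subsection{Random datasets}
\begin{defn}\label{def:random}
Fix $M\geq2$. A \emph{random dataset} $X\subseteq[0,1]^m$ consists of $n$ independent copies of a random vector $x=(x_1,\dots,x_m)$ with independent coordinates, each having a density on $[0,1]$ with values in $[1/M,M]$. Given deterministic scales $\sigma_a\in[1/M,1/2]$, its relation is
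\[
R(x,y)=\frac1m\sum_{a=1}^mk_a(x_a-y_a),\qquad k_a(s)=\Bigl(1-\frac{|s|}{\sigma_a}\Bigr)_+ .
\]
The dataset is \emph{uniform} with scale $\sigma$ if all densities equal $1$ and all $\sigma_a$ equal $\sigma$.
\end{defn}

This is the relation of the experiments in \cite{source}, normalized to take values in $[0,1]$. After enlarging $M$, we may take for $\sigma_a$ the standard deviation of the distribution of $x_a$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters ($\alpha$, $M$, and later $\sigma$ or $\tau_0$), and never on $n$ or $m$. We let $m=m(n)$ and always assume $m\geq m_0$, where $m_0$ is a sufficiently large constant of the same kind. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Whenever $\lambda$ appears, we assume that
\[
\frac{m\log m}{\log n}\longrightarrow\lambda\in[0,\infty].
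\]
For $0<\lambda<\infty$ this means $m\sim\lambda\log n/\log\log n$. For a function $\varphi$ on $[0,1]^m$, $\E\varphi$ is its mean at a fresh copy of $x$. We put $\rho_y=\E\,Ry$ and $\eta=n^{-1/3}$.

\begin{prop}\label{prop:tools}
Let $Y_1,\dots,Y_j$ be independent random variables.
\begin{enumerate}[(a)]
\item (Hoeffding \cite{hoeffding}) If $|Y_i|\leq b$, their average differs from its mean by more than $b\varepsilon$ with probability at most $2e^{-j\varepsilon^2/2}$.
\item (Dvoretzky--Kiefer--Wolfowitz \cite{massart}) If they are identically distributed, their empirical distribution function differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2j\varepsilon^2}$.
\item (A consequence of Berry--Esseen \cite{petrov}) If $0\leq Y_i\leq1$, their sum lies in a given interval of length $1$ with probability at most $C(\sum_i\Var Y_i)^{-1/2}$.
\end{enumerate}
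\end{prop}

\section{Stability of the weights}\label{sec:weights}
In this section, we compare the weights of two objects $y$ and $z$. The main point is that the YWI weights vary slowly for all pairs, whereas for the WOWA weights we obtain this only for pairs that are not too close. We write $d=d(y,z)$ and
\[
\xi_a(x)=k_a(x_a-z_a)-k_a(x_a-y_a),\qquad d_a=1-k_a(y_a-z_a),
\]
\[
\Delta=Rz-Ry=\frac1m\sum_a\xi_a,\qquad S=\sum_ad_a=md .
\]
The triangle inequality gives $|\xi_a|\leq d_a\leq1$, so $|\Delta|\leq d$ and $S\leq m$. For a set $T$ of attributes, let
\[
D_T=\sum_{a\in T}d_a,\qquad s_T=d-\frac{D_T}{4Mm}\geq0,\qquad q_T=\frac1m\Bigl(\sum_{a\in T}d_a^2\Bigr)^{1/2}.
\]
Let $J=\lceil m/\log m\rceil$, let $T^*$ consist of the $m-J$ attributes with the smallest $d_a$ (ties broken by index), and put $D=D_{T^*}$. For set functions, $\|\cdot\|$ is the maximum norm.

\begin{lem}\label{lem:identity}
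For all $y,z\in X$ and $E\subseteq X$ we have $|\pi_y(E)-\av{\one_E}|\leq v_y/r_y$ and
\[
|\pi_z(E)-\pi_y(E)|\leq\frac{|\av{(\Delta-\av\Delta)\one_E}|}{r_z}+\frac{d\,v_y}{r_yr_z}.
\]
\end{lem}
\begin{proof}
The first claim follows from $r_y(\pi_y(E)-\av{\one_E})=\av{(Ry-r_y)\one_E}$. For the second, use $r_z=r_y+\av\Delta$ to write
\begin{align*}
r_z\bigl(\pi_z(E)-\pi_y(E)\bigr)&=\av{\Delta\one_E}-\av\Delta\pi_y(E)\\
&=\av{(\Delta-\av\Delta)\one_E}+\av\Delta\bigl(\av{\one_E}-\pi_y(E)\bigr).\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:pop}
For all distinct $y,z\in[0,1]^m$, all real $t$ and all sets $T$ of attributes:
\begin{enumerate}[(a)]
\item $\rho_y\geq c$ and $\Var(Ry)\leq1/m$;
\item $\E|\Delta-\E\Delta|\leq q_{\{1,\dots,m\}}\leq d/\sqrt S$;
\item $|\E[(\Delta-\E\Delta)\one\{Rz\geq t\}]|\leq Cd/\sqrt m$;
\item $\E(\Delta-s_T)_+\leq q_T$.
\end{enumerate}
\end{lem}
\begin{proof}
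Since $\sigma_a\leq1/2$, one of $[y_a-\sigma_a,y_a]$ and $[y_a,y_a+\sigma_a]$ lies in $[0,1]$. Hence $k_a(x_a-y_a)$ is at least $3/4$, and at most $1/4$, each with probability at least $\sigma_a/(4M)$. Its mean and variance therefore lie in $[c,1]$, which gives (a). Part (b) follows from $\Var\xi_a\leq d_a^2\leq d_a$.

For (c), let $\Sigma_a=mRz-k_a(x_a-z_a)$. This variable is independent of $\xi_a$, so
\[
\E[(\xi_a-\E\xi_a)\one\{\Sigma_a\geq mt\}]=0.
\]
The indicators of $\{\Sigma_a\geq mt\}$ and $\{Rz\geq t\}$ agree unless $mt-1\leq\Sigma_a<mt$. By Proposition~\ref{prop:tools}(c), this event has probability at most $C/\sqrt m$. Thus $|\E[(\xi_a-\E\xi_a)\one\{Rz\geq t\}]|\leq Cd_a/\sqrt m$, and we average over $a$.

For (d), suppose $y_a\leq z_a$; the other case is symmetric. If $\xi_a>0$, then $z_a/2<x_a\leq\min(1,z_a+1/2)$, and this interval has length at most $3/4$. So $\E\xi_a\leq(1-\frac1{4M})d_a$. Using $\xi_a\leq d_a$ for $a\notin T$, we get
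\[
\Delta-s_T\leq\frac1m\sum_{a\in T}(\xi_a-\E\xi_a).
\]
The right-hand side has second moment at most $q_T^2$.
\end{proof}

\begin{lem}\label{lem:sample}
W.h.p., all distinct $y,z\in X$ satisfy:
\begin{enumerate}[(a)]
\item $r_y\geq c$ and $v_y\leq C(m^{-1/2}+\eta)$;
\item $\|\pi_z-\pi_y\|\leq Cd\,(S^{-1/2}+\eta)$;
\item $\|\pi^*_z-\pi^*_y\|\leq Cd\,(m^{-1/2}+\eta)$;
\item $\av{(\Delta-s_T)_+}\leq q_T+d\eta$ for $T=\{1,\dots,m\}$ and for $T=T^*$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that a function $\varphi$ and a bound $b\geq\sup|\varphi|$ are determined by at most three of the objects. Condition on these objects, which contribute at most $6b/n$ to $|\av\varphi-\E\varphi|$. By Hoeffding's inequality, for large $n$,
\begin{equation}\label{eq:hoeff}
|\av\varphi-\E\varphi|\leq b\eta\quad\text{except with probability }2\exp(-cn^{1/3}).
\end{equation}
Apply this, for all $y,z,w\in X$, to $Ry$ and $|Ry-\rho_y|$ with $b=1$, to $\Delta$ and the two functions $(\Delta-s_T)_+$ with $b=d$, and to
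\[
|\Delta-\E\Delta|\quad\text{and}\quad(\Delta-\E\Delta)\one\{Rz\geq R(w,z)\}
\]
with $b=2d$. These are $O(n^3)$ functions, so w.h.p.\ all the estimates hold. Parts (a) and (d) now follow from Lemma~\ref{lem:pop}, and so does (b), by Lemma~\ref{lem:identity} and $S\leq m$. In the same way, Lemma~\ref{lem:pop}(c) gives
\begin{equation}\label{eq:level}
|\pi_z(F)-\pi_y(F)|\leq Cd\,(m^{-1/2}+\eta)\quad\text{for }F=\{x\in X:R(x,z)\geq R(w,z)\}.
\end{equation}

The only possible atom of $Rz$ is $0$, so almost surely its positive values on $X$ are distinct. Given $E\neq\emptyset$, take $|E|$ objects with the largest values of $Rz$ and discard those with value $0$. The resulting set $F$ has the form in \eqref{eq:level}, and it satisfies $\pi_z(F)=\pi_z^*(E)$ and $\pi_y(F)\leq\pi_y^*(E)$. Hence $\pi_z^*(E)-\pi_y^*(E)\leq\pi_z(F)-\pi_y(F)$. Exchanging $y$ and $z$ completes the proof of (c).
\end{proof}

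\begin{lem}\label{lem:close}
Fix $K>0$ and $\theta\in[1,2]$. As $m\to\infty$, two independent objects satisfy
\[
\Prob\bigl(D\leq Km^{1-\theta}\log m\bigr)\leq m^{-\theta m+o(m)}.
\]
\end{lem}
\begin{proof}
For $b>0$, the mean of $e^{-bd_a}$ is at most $e^{-b}+2M\sigma_a/b\leq(1+M)/b$. Let $t=Km^{1-\theta}\log m$ and let $T$ be a fixed set of $j=m-J$ attributes. Markov's inequality with $b=j/t$ gives
\[
\Prob(D_T\leq t)\leq e^{bt}\Bigl(\frac{1+M}b\Bigr)^j=\Bigl(\frac{e(1+M)t}{j}\Bigr)^j=m^{-\theta m+o(m)}.
\]
There are at most $2^m=m^{o(m)}$ choices of $T$.
\end{proof}

\section{Granularity of YWIS-FQFRS}\label{sec:ywis}
In this section, we show that a bounded number of attributes makes YWIS granular, however many objects there are. Passing from $y$ to $z$ changes both the integrand and the measure, and the Sugeno integral only responds to the larger of these two changes.

\begin{lem}\label{lem:sugeno}
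For WOWAS and YWIS, every concept $A$ satisfies
\[
U_A(z)-U_A(y)\leq\max\bigl(d,\|\nu_z-\nu_y\|\bigr).
\]
\end{lem}
\begin{proof}
Call the right-hand side $b$. Since $f_z\leq f_y+b$, for $t>b$ we have
\[
\min\bigl(t,\nu_z(f_z\geq t)\bigr)\leq b+\min\bigl(t-b,\nu_y(f_y\geq t-b)\bigr)\leq b+U_A(y).
\]
For $t\leq b$ the left-hand side is at most $b$.
\end{proof}

\begin{thm}\label{thm:ywis}
There is a constant $m_0=m_0(\alpha,M)$ such that, on a random dataset with $m\geq m_0$ attributes, YWIS is w.h.p.\ granular for all fuzzy concepts.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:sample}(c), w.h.p.\ all pairs satisfy $\|\nu_z-\nu_y\|\leq GCd\,(m^{-1/2}+\eta)$. This is at most $d$ for $m\geq m_0$ and large $n$. By Lemma~\ref{lem:sugeno}, no pair is violating.
\end{proof}

\section{Granularity of WOWA-FQFRS and YWIC-FQFRS}\label{sec:upper}
In this section, we prove the upper bounds in the first three rows of Table~\ref{tab}. For the Choquet models the two changes add up. We write $U_A(z)-U_A(y)=V+W$, where
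\begin{equation}\label{eq:VW}
V=\Ch_{\nu_z}(f_z)-\Ch_{\nu_z}(f_y),\qquad
W=\int_0^1\bigl[\nu_z(f_y>t)-\nu_y(f_y>t)\bigr]\diff t\leq\|\nu_z-\nu_y\|.
\end{equation}

\begin{lem}\label{lem:V}
For WOWAC and YWIC, every concept and every $s\geq0$ satisfy
\[
V\leq s+\frac G{r_z}\av{(\Delta-s)_+}.
\]
In particular, $V\leq d$.
\end{lem}
\begin{proof}
Adding one object to a set raises $\pi_z$ and $\pi_z^*$ by at most $1/(nr_z)$. Therefore $\nu_z(E)-\nu_z(F)\leq(G/r_z)\av{\one_{E\setminus F}}$. Take $E=\{f_z>t+s\}$ and $F=\{f_y>t\}$, and integrate over $t\geq0$. This gives
\[
V-s\leq\frac G{r_z}\av{(f_z-f_y-s)_+}.
\]
It remains to note that $f_z-f_y\leq\Delta_+$.
\end{proof}

For crisp concepts, $V$ can only be close to $d$ where $\Gamma$ is nearly flat, and this forces $W$ to be smaller.

\begin{lem}\label{lem:crisp}
Consider YWIC and a crisp concept $A$, and let $\delta=\|\pi_z^*-\pi_y^*\|$. If $V+W>d>0$, then
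\[
W\leq2G\delta\Bigl(\frac{2\delta}d+\frac{v_y}{r_z}\Bigr).
\]
\end{lem}
\begin{proof}
Let $B=X\setminus A$ and $p=\pi_z^*(B)$. We have $f_y=Ry\,\one_B$ and $f_z\leq f_y+d\one_B$, so \eqref{eq:comon} gives $V\leq d\,\Gamma(p)$. Hence $W>d(1-\Gamma(p))$.

Put $p_t=\pi_z^*(B\cap\{Ry>t\})$. Since $\Gamma'$ is $G$-Lipschitz and $\Gamma'(0)=0$,
\[
\Gamma'(p_t)\leq\Gamma'(p)+\frac G{r_z}\av{\one\{Ry\leq t\}}
\qquad\text{and}\qquad
\Gamma'(p_t)\leq\frac G{r_z}\av{\one\{Ry>t\}}.
\]
Use the first bound for $t<r_y$ and the second for $t\geq r_y$. By Taylor's formula,
\[
W\leq\delta\int_0^1\Gamma'(p_t)\diff t+\frac{G\delta^2}2
\leq\delta\,\Gamma'(p)+\frac{G\delta v_y}{r_z}+\frac{G\delta^2}2 .
\]
By \eqref{eq:gamma} and the inequality of arithmetic and geometric means,
\[
\delta\,\Gamma'(p)\leq\frac d2\bigl(1-\Gamma(p)\bigr)+\frac{G\delta^2}d<\frac W2+\frac{G\delta^2}d .
\]
Substituting this and using $d\leq1$ proves the claim.
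\end{proof}

\begin{thm}\label{thm:upper}
Consider a random dataset with $m\geq m_0$, and a model and a class of concepts from the first three rows of Table~\ref{tab}, with the exponent $\theta$ listed there. Let $\varepsilon>0$. The following hold w.h.p.
\begin{enumerate}[(a)]
\item $e_A(y)\leq Cm^{-\theta}$ for all $A$ in the class and all $y\in X$.
\item If $\theta\lambda\leq2$, then $N\leq n^{2-\theta\lambda+\varepsilon}$.
\item If $\theta\lambda>2$, then $N=0$.
\end{enumerate}
\end{thm}
\begin{proof}
We work on the event of Lemma~\ref{lem:sample}, with $n$ large. In every model we then have $\|\nu_z-\nu_y\|\leq Cd\,(S^{-1/2}+\eta)$. For the Choquet models, Lemma~\ref{lem:V} with $s=s_{\{1,\dots,m\}}$ gives
\[
U_A(z)-U_A(y)\leq d\Bigl(1-\frac1{4M}+C(S^{-1/2}+\eta)\Bigr).
\]
This bound, or Lemma~\ref{lem:sugeno} in the case of WOWAS, yields a constant $K$ such that
\begin{equation}\label{eq:K}
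D\leq S\leq K\quad\text{for every violating pair.}
\end{equation}
Along those $n$ for which $m>\log n$, Lemma~\ref{lem:close} with $\theta=1$ shows that the expected number of pairs with $D\leq K$ is at most $n^2m^{-m+o(m)}\to0$. Then $N=0$ w.h.p., and all claims hold. We may thus assume $m\leq\log n$, so that $\eta\leq1/m$.

Suppose that $U_A(z)-U_A(y)>d$. Then $d\leq K/m$. For the WOWA models, Lemmas~\ref{lem:sugeno} and~\ref{lem:V} give
\[
U_A(z)-U_A(y)-d\leq\|\nu_z-\nu_y\|\leq C(\sqrt S/m+d\eta)\leq C/m.
\]
For YWIC, the same difference is at most $W$. Here $\|\pi_z^*-\pi_y^*\|\leq Cd/\sqrt m$, so $W\leq Cm^{-3/2}$. If $A$ is crisp, Lemma~\ref{lem:crisp} improves this to $W\leq Cd/m\leq Cm^{-2}$. This proves (a).

We claim that every violating pair satisfies
\begin{equation}\label{eq:tail}
D\leq Cm^{1-\theta}\log m .
\end{equation}
For the WOWA models this follows from \eqref{eq:K}. For YWIC, note that $d_a\leq S/J\leq K/J$ for $a\in T^*$, so $q_{T^*}\leq\sqrt{KD/J}/m$. Lemma~\ref{lem:V} with $s=s_{T^*}$ gives
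\[
d<V+W\leq d-\frac D{4Mm}+\frac Cm\sqrt{D/J}+Cd\eta+Cm^{-\theta}.
\]
As $d\eta\leq K/m^2$, we obtain $D\leq C\sqrt{D/J}+Cm^{1-\theta}$, and hence $D\leq C(1/J+m^{1-\theta})$. This implies \eqref{eq:tail}.

If $\lambda=0$, then (b) is trivial. Otherwise $m\to\infty$, and by Lemma~\ref{lem:close} the expected number of pairs satisfying \eqref{eq:tail} is at most $n^2m^{-\theta m+o(m)}$. This equals $n^{2-\theta\lambda+o(1)}$ for finite $\lambda$ and tends to $0$ for $\lambda=\infty$. Since $N$ is at most the number of violating pairs, Markov's inequality gives (b) and (c).
\end{proof}

\begin{cor}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, the model is w.h.p.\ granular for the class whenever $m\geq(2/\theta+\varepsilon)\log n/\log\log n$.
\end{cor}
\begin{proof}
Every subsequence has a further subsequence along which $m\log m/\log n$ tends to some $\lambda\in(2/\theta,\infty]$. Apply Theorem~\ref{thm:upper}(c).
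\end{proof}

If the quantifier is tolerant enough, YWIC also needs only a bounded number of attributes.

\begin{thm}\label{thm:tolerant}
Let $\tau_0<\tau$. Consider a random dataset in which each $x_a$ falls in any interval of length $\sigma_a$ with probability at most $\tau_0$. If $m\geq m_0(\alpha,M,\tau_0)$, then YWIC is w.h.p.\ granular for all fuzzy concepts.
\end{thm}
\begin{proof}
By Corollary~\ref{cor:upper} we may assume $m\leq\log n$. For a pair $(y,z)$, let $O_a=\{\xi_a>d_a/2\}$. On this set, $x_a$ is confined to an interval of length at most $\sigma_a$. Indeed, assume by symmetry that $g=z_a-y_a\geq0$. If $g\geq\sigma_a$, then $|x_a-z_a|<\sigma_a/2$. If $g<\sigma_a$, then $z_a-g/4<x_a<z_a+\sigma_a-g/2$.

Apply \eqref{eq:hoeff} to the at most $mn^2$ indicators of these sets. By Lemmas~\ref{lem:identity} and~\ref{lem:sample}(a), w.h.p.\ all of them satisfy
\[
\pi_z^*(O_a\cap X)\leq\tau_0+\eta+v_z/r_z\leq\tau_1,\qquad\text{where }\tau_1=(\tau_0+\tau)/2.
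\]

Let $l_i$ be the value of $\pi_z^*$ on sets of size $i$. Then $\Ch_{\nu_z}$ is the OWA operator with weights $\Gamma(l_i)-\Gamma(l_{i-1})$. For any $f\geq0$, the function $b\mapsto\Ch_{\nu_z}(f+b\one_{O_a})$ is piecewise linear, and each of its slopes is a sum of $|O_a\cap X|$ of these weights. Such a sum is the integral of $\Gamma'$ over a set of length at most $\pi_z^*(O_a\cap X)\leq\tau_1$. It is therefore at most $\gamma=1-(1-\tau_1/\tau)^2<1$. Since
\[
f_z\leq f_y+\frac d2+\sum_a\frac{d_a}{2m}\one_{O_a},
\]
adding the terms one at a time gives $V\leq(1+\gamma)d/2$. Finally $W\leq Cd/\sqrt m$ by Lemma~\ref{lem:sample}(c), so $V+W\leq d$ for $m\geq m_0$.
\end{proof}

\section{Counterexamples below the thresholds}\label{sec:lower}
In this section, we show that Theorem~\ref{thm:upper} is sharp on uniform datasets. We first construct counterexamples for the uniform distribution itself, then transfer them to random datasets, and finally compare the results with the experiments of \cite{source}.

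\subsection{Counterexamples on the unit cube}\label{sub:cube}
Let $x$ be uniform on $[0,1]^m$, let all scales equal $\sigma\leq1/2$, and write $k=k_a$. Then $\sigma/2\leq\rho_y\leq\sigma$ for all $y$. In this subsection only, we replace averages over $X$ by expectations and set
\[
\pi_y(E)=\frac{\E[Ry\,\one_E]}{\rho_y},\qquad \pi_y^*(E)=\ell_y(\Prob(E)),\qquad \ell_y(p)=\frac{H_y(p)}{\rho_y},
\]
where
\begin{equation}\label{eq:H}
H_y(p)=\min_{0\leq t\leq1}\bigl(tp+\E(Ry-t)_+\bigr).
\end{equation}
This is the usual formula for the contribution of the largest fraction $p$ of the values of $Ry$ (cf.\ \cite{ogryczak}). With $\av\cdot$ in place of $\E$ it gives back the earlier $\pi_y^*$. The function $H_y$ is concave, with $H_y(0)=0$ and $H_y(1)=\rho_y$, and the minimum is attained at any $t\in[0,1]$ with $\Prob(Ry>t)\leq p\leq\Prob(Ry\geq t)$. Concavity, the choices $t=1$ and $t=\rho_y$, and the first identity in the proof of Lemma~\ref{lem:identity} give
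\begin{equation}\label{eq:ell}
p\leq\ell_y(p)\leq\min\Bigl(\frac{2p}\sigma,\ p+\frac C{\sqrt m}\Bigr),\qquad
|\pi_y(E)-\Prob(E)|\leq\frac C{\sqrt m}.
\end{equation}
For a concept $A\colon[0,1]^m\to[0,1]$, we define $f_y$, $\nu_y$, $V$ and $W$ by \eqref{eq:dual} and \eqref{eq:VW}, and write $u_A$ for the resulting analogue of $U_A$.

Given $h\in(0,1)$, put
\[
I=[\sigma(1-h/3),\,\sigma],\qquad I'=[\sigma(1-h),\,\sigma(1-2h/3)].
\]
We call $(y,z)$ \emph{aligned} if $y_1\in I$, $z_1\in I'$, $y_a=z_a$ for all $a\geq2$, and $\rho_y\geq3\sigma/4$. For $0<\beta<\sigma(1-h)$, let $A_\beta=\{x_1>\beta\}$ and $B=\{x_1\leq\beta\}$. An aligned pair satisfies
\begin{equation}\label{eq:aligned}
\frac h{3m}\leq d\leq\frac hm,\qquad \Delta=d\text{ on }B,\qquad
\rho_y-\rho_z=\frac1m\int_{z_1}^{y_1}k(s)\diff s\geq\frac{\sigma h^2}{9m}.
\end{equation}
The terms $o(1)$ in this subsection refer to $m\to\infty$ and are uniform over aligned pairs.

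\begin{lem}[Counterexamples for WOWAC and WOWAS]\label{lem:wowa}
Let $\tau<2\sigma$. For each of the two WOWA models there are $\beta$ and $h$ such that, for $A=A_\beta$ and $m\geq m_0$, all aligned pairs satisfy $u_A(z)-u_A(y)\geq d+c/m$.
\end{lem}
\begin{proof}
In both cases we will choose $\beta\leq\tau/2<\sigma$, and any $h$ with $\beta<\sigma(1-h)$. For $E\subseteq B$, \eqref{eq:aligned} gives $\pi_z(E)\geq\pi_y(E)+d\,\Prob(E)/\rho_y$. Hence $\nu_z(E)\geq\nu_y(E)$, and by \eqref{eq:ell}, uniformly in $E$,
\begin{equation}\label{eq:gain}
\nu_z(E)-\nu_y(E)\geq\frac d{\rho_y}\bigl(\Prob(E)\,\Gamma'(\Prob(E))-o(1)\bigr).
\end{equation}

For WOWAC take $\beta=\tau/2$, so that $\Gamma(\beta)=1/2$ and $\beta\,\Gamma'(\beta)=1$. Since $f_z=f_y+d\one_B$, \eqref{eq:comon} gives $V=d\,\nu_z(B)=(1/2+o(1))d$. For $0\leq t\leq\rho_y-m^{-1/4}$, Chebyshev's inequality gives $\Prob(f_y>t)=\beta-o(1)$. Thus $W\geq(1-o(1))d$ by \eqref{eq:gain}, and $V+W\geq(3/2-o(1))d$.

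For WOWAS take $\beta=\tau\sqrt{\sigma/3}$, so that $\Gamma(\beta)=2\sigma/3$ and $\beta\,\Gamma'(\beta)=4\sigma/3$. As $f_y$ vanishes outside $B$, we have $u_A(y)\leq\nu_y(B)$. Moreover $\nu_z(B)=2\sigma/3+o(1)$. Since $\rho_z\geq3\sigma/4-d$, Hoeffding's inequality gives $\Prob(Rz<0.7\sigma)\leq2e^{-cm}$. Taking $t=0.7\sigma$ in the Sugeno integral yields $u_A(z)\geq\nu_z(B)-Ce^{-cm}$. By \eqref{eq:gain} and $\rho_y\leq\sigma$, we get $u_A(z)-u_A(y)\geq(4/3-o(1))d$.

In both cases the claim follows from $d\geq h/(3m)$.
\end{proof}

For YWIC we need to show that the curve $\ell_y$ really moves at the rate allowed by Lemma~\ref{lem:sample}(c). We will use that, for all $y$, all real $t$ and all $b>0$,
\begin{equation}\label{eq:anti}
\Prob(t\leq mRy\leq t+b)\leq C\Bigl(\frac b{\sqrt m}+\frac1m\Bigr).
\end{equation}
To see this, choose for each $a$ an interval of length $\sigma$ in $[0,1]$ with endpoint $y_a$. Given that $x_a$ lies in it, $k(x_a-y_a)$ is uniform on $[0,1]$. Condition on the set of attributes for which this happens. Except with probability $C/m$, it has $j\geq\sigma m/2$ elements. By Fourier inversion, a sum of $j\geq2$ independent uniform variables has density at most $\frac1\pi\int_{\mathbb R}|\sin s/s|^j\diff s\leq C/\sqrt j$, and \eqref{eq:anti} follows.

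\begin{lem}\label{lem:lorenz}
There are $c_1,C_1>0$, depending only on $\sigma$, with the following property. If $m$ is large in terms of $\sigma$ and $h$, then every aligned pair and every $p\in[0,1/2]$ satisfy
\[
\ell_z(p)-\ell_y(p)\geq\omega\,(c_1p-C_1h),\qquad\text{where}\quad
\omega=\frac{\rho_y-\rho_z}{\rho_y\sqrt m}\geq\frac{h^2}{9m^{3/2}}.
\]
\end{lem}
\begin{proof}
Let $\Sigma=\sum_{a\geq2}k(x_a-y_a)$, let $s$ be uniform on $[-1/2,1/2]$ and independent of $\Sigma$, and put
\[
Y=\frac{\Sigma+k(s)\one\{s\geq-z_1\}}m,\qquad Z=\frac{k(s)\one\{-y_1\leq s<-z_1\}}m .
\]
Since $z_1<y_1\leq\sigma\leq1/2$, the variable $Y$ is distributed as $Rz$, and $Y+Z$ as $Ry$. Also $0\leq Z\leq h/m$, and $mY=\Sigma$ whenever $Z>0$. Let $t$ attain the minimum for $H_z(p)$, with $\Prob(Y>t)\leq p$. Using the same $t$ for $H_y(p)$, we find
\begin{align*}
H_y(p)-H_z(p)&\leq\E[Z\,\one\{Y+Z>t\}]\leq\E Z\cdot\Prob(\Sigma>mt-h)\\
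&\leq\E Z\cdot\Prob(mY>mt-h)\leq\E Z\,\bigl(p+C_1h/\sqrt m\bigr),
\end{align*}
where the last step uses \eqref{eq:anti} and $m\geq h^{-2}$. As $\rho_y=\rho_z+\E Z$, it follows that
\[
\rho_y\bigl(\ell_z(p)-\ell_y(p)\bigr)=H_z(p)-H_y(p)+\ell_z(p)\,\E Z
\geq\E Z\,\bigl(\ell_z(p)-p-C_1h/\sqrt m\bigr).
\]

It remains to show that $\ell_z(p)-p\geq c_1p/\sqrt m$. The function $p\mapsto\ell_z(p)-p$ is concave and vanishes at $0$ and $1$. At the point $\Prob(Rz>\rho_z)$ it equals $\E|Rz-\rho_z|/(2\rho_z)$. This is at least $c_1/\sqrt m$, because \eqref{eq:anti} gives $\Prob(|Rz-\rho_z|\leq c/\sqrt m)\leq1/2$ for small $c$. Concavity now gives the required bound for $p\leq1/2$. The lower bound on $\omega$ follows from \eqref{eq:aligned}.
\end{proof}

\begin{lem}[Counterexamples for YWIC]\label{lem:ywic}
Let $\tau<\sigma$ and $\beta=(\tau+\sigma)/2$. Let either $A=A_\beta$ and $\theta=2$, or
\[
A=\one\{x_1>\beta\}+\tfrac\sigma4\one\{\tau/2<x_1\leq\beta\}\quad\text{and}\quad\theta=3/2.
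\]
There is an $h$ such that, for $m\geq m_0$, all aligned pairs satisfy $u_A(z)-u_A(y)\geq d+cm^{-\theta}$ in the YWIC model.
\end{lem}
\begin{proof}
We take $h$ so small that $\beta<\sigma(1-h)$ and $C_1h\leq c_1\tau/8$. Until the last step, the constants do not depend on $h$. Put $p_t=\Prob(f_y>t)$.

The set $F=\{f_y>0\}$ lies in $B$, so $p_t\leq\beta\leq1/2$. Since $\rho_y\geq\sigma/2$, Chebyshev's inequality gives $p_0=\beta-o(1)>\tau$, and thus $\nu_z(F)=1$ by \eqref{eq:ell}. As $f_z\geq f_y+d\one_F$, \eqref{eq:comon} gives $V\geq d$. It remains to bound
\[
W=\int_0^1\bigl[\Gamma(\ell_z(p_t))-\Gamma(\ell_y(p_t))\bigr]\diff t
\]
from below. By Lemma~\ref{lem:lorenz}, \eqref{eq:gamma} and \eqref{eq:ell}, the integrand is
\begin{itemize}
\item non-negative if $p_t>3\tau/4$;
\item at least $c\omega$ if $\tau/4\leq p_t\leq3\tau/4$, because both arguments then lie in $[\tau/4,7\tau/8]$, where $\Gamma'\geq c$;
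\item at least $-G\ell_y(p_t)\,C_1h\omega\geq-Ch\omega\,p_t$ if $p_t<\tau/4$.
\end{itemize}
Since $A=0$ on $\{x_1\leq\tau/2\}$, we have $p_t\geq\tau/2-\Prob(Ry\leq t)$. In the third case this gives $p_t<\Prob(Ry\leq t)$. We always have $p_t\leq\Prob(Ry>t)$. Using the first bound for $t<\rho_y$ and the second for $t\geq\rho_y$, we see that the integral of $p_t$ over the third range is at most $\E|Ry-\rho_y|\leq1/\sqrt m$. Therefore
\[
W\geq\omega\bigl(c\,|\Theta|-Ch/\sqrt m\bigr),
\]
where $|\Theta|$ is the length of $\Theta=\{t:\tau/4\leq p_t\leq3\tau/4\}$.

For the crisp concept, $p_t$ decreases continuously from $p_0>\tau$ to $0$, and $p_t-p_{t'}\leq\Prob(t<Ry\leq t')$ for $t<t'$. So \eqref{eq:anti} gives $|\Theta|\geq c/\sqrt m$. For the fuzzy concept, Chebyshev's inequality gives $p_t=\tau/2+o(1)$ on $[\rho_y-\sigma/6,\rho_y-\sigma/12]$, so $|\Theta|\geq\sigma/12$. We now fix $h$ small enough that the first term is at least twice the second. Since $\omega\geq h^2m^{-3/2}/9$, we obtain $W\geq cm^{-2}$ and $W\geq cm^{-3/2}$, respectively.
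\end{proof}

\subsection{Counterexamples on random datasets}
\begin{thm}\label{thm:lower}
Consider a uniform dataset with scale $\sigma$ and $m\geq m_0$, and a model and a class of concepts from the first three rows of Table~\ref{tab}. Assume $\tau<2\sigma$ for the WOWA models and $\tau<\sigma$ for YWIC. There is a concept $A$ in the class, given by a fixed function of the first attribute, such that for every $\varepsilon>0$ the number of elements with $e_A(y)\geq cm^{-\theta}$ is w.h.p.\ at least
\[
cn\quad\text{if }\theta\lambda<1,\qquad\qquad n^{2-\theta\lambda-\varepsilon}\quad\text{if }1\leq\theta\lambda<2.
\]
\end{thm}
\begin{proof}
Take $A$ and $h$ from Lemma~\ref{lem:wowa} or Lemma~\ref{lem:ywic}. Since $\lambda$ is finite, we have $m=o(\log n)$ and $\eta=o(m^{-\theta})$.

We first compare $U_A$ with $u_A$. Condition on $y\in X$ and apply Proposition~\ref{prop:tools}(b) to the other objects. By a union bound, w.h.p.\ the empirical distribution functions of $Ry$ and $f_y$ are uniformly within $2\eta$ of the true ones for every $y\in X$. For YWIC, \eqref{eq:H} then shows that the sample and cube versions of $\nu_y(f_y\geq t)$ differ by at most $C\eta$ for all $t>0$. The same holds for the WOWA models, where $A$ is crisp and so
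\[
Ry\,\one\{f_y\geq t\}=t\,\one\{f_y\geq t\}+\int_t^1\one\{f_y\geq s\}\diff s .
\]
Hence $|U_A(y)-u_A(y)|\leq C\eta$ for all $y\in X$.

Next, $|u_A(z)-u_A(z')|\leq Cd(z,z')$ on the whole cube. Indeed, the integrand and the numerators and denominators of the weights change by at most $d(z,z')$, and the denominators are at least $\sigma/2$.

Let $b=\lceil Km^\theta\rceil$ for a large constant $K$. Cut each of the attributes $2,\dots,m$ into $b$ equal intervals, leaving the first attribute uncut. This divides the cube into
\[
Q=b^{m-1}=n^{\theta\lambda+o(1)}
\]
cells. Call a cell \emph{good} if $\rho_y\geq3\sigma/4$ throughout it. For uniform $y$, the variable $\rho_y$ has mean $\sigma-\sigma^2/3\geq5\sigma/6$ and variance at most $1/m$. Within a cell it varies by at most $1/m+1/(\sigma b)$. So for $m\geq m_0$ at least half of the cells are good.

Suppose that $y,z\in X$ lie in the same good cell, with $y_1\in I$ and $z_1\in I'$. For $z'=(z_1,y_2,\dots,y_m)$, the pair $(y,z')$ is aligned and $d(z,z')\leq1/(\sigma b)$. If $K$ and $n$ are large, it follows that
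\[
e_A(y)\geq U_A(z)-U_A(y)-d(y,z)\geq cm^{-\theta}-C/b-C\eta\geq\tfrac c2m^{-\theta}.
\]

To count such $y$, reveal the first $\lfloor n/2\rfloor$ objects one at a time. Mark a good cell when it receives an object whose first attribute lies in $I'$. While fewer than $Q/4$ cells are marked, each object marks a new cell with probability at least $|I'|/4$. Hence w.h.p.\ at least $c\min(n,Q)$ cells are marked. Given this, the number of remaining objects that lie in a marked cell and have their first attribute in $I$ is binomial, with mean at least $cn\min(1,n/Q)$. This mean tends to infinity because $\theta\lambda<2$. So w.h.p.\ the number is at least half of its mean, which gives both claims.
\end{proof}

\begin{cor}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:lower}, the probability that the model is granular for the class tends to $1$ if $\lambda>2/\theta$ and to $0$ if $\lambda<2/\theta$. In the second case,
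\[
\frac{\log N}{\log n}\longrightarrow\min(1,\,2-\theta\lambda)\quad\text{in probability},
\]
and w.h.p.\ $\sup_A\max_ye_A(y)$ lies between $cm^{-\theta}$ and $Cm^{-\theta}$, where $A$ ranges over the class. If $\lambda<1/\theta$, for instance if $m\geq m_0$ is fixed, the same bounds hold for the largest mean defect $\sup_A\av{e_A}$.
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with $N\leq n$.
\end{proof}

\subsection{Comparison with the experiments}
A uniform attribute has standard deviation $\sigma=1/\sqrt{12}\approx0.289$. With this scale, our results cover every value $\alpha<1$ used in \cite{source}. For $0.8\leq\alpha\leq0.99$ we have $\tau<\sigma$, and Corollary~\ref{cor:sharp} applies to all three rows. For $\alpha\in\{0.6,0.7\}$ we have $\sigma<\tau<2\sigma$. The WOWA threshold is then unchanged, while by Theorem~\ref{thm:tolerant} YWIC needs only a bounded number of attributes. In particular, the condition on $\tau$ for YWIC in Theorem~\ref{thm:lower} cannot be dropped.

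The agreement with the experiments is qualitative, since real attributes are dependent and our theorems let $n$ grow with $\alpha$ fixed. When $\tau$ is as small as $1/n$, a different effect appears, whatever the number of attributes.

\begin{prop}
Let $R$ be any $\mathcal T$-equivalence relation on $X$ with $\tau nr_x\leq1$ for all $x\in X$.
\begin{enumerate}[(a)]
\item YWIC and YWIS coincide with the classical lower approximation.
\item For WOWAC and a crisp concept $A$, no element outside $A$ is inconsistent. An element $y\in A$ is inconsistent if it has a unique most similar object $z\notin A$ and $0<R(y,z)<\tau nr_y$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\pi_x(\{x\})=1/(nr_x)\geq\tau$. In the YWI models, $\nu_x$ is therefore $1$ on all non-empty sets, so both integrals equal $\max f_x$. This proves (a). In WOWAC, every $x\notin A$ has $f_x(x)=1$ and $\nu_x(\{x\})=1$, so $U_A(x)=1$ and $e_A(x)=0$. For $y$ and $z$ as in (b), $f_y$ attains its maximum $R(y,z)$ only at $z$, and $\nu_y(\{z\})<1$. Thus $U_A(y)<R(y,z)=U_A(z)-d(y,z)$.
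\end{proof}

If every object of a two-class dataset meets the condition in (b) for its own class, exactly half of all pairs of an object and a class are inconsistent. This is the proportion reported in \cite{source} for the dataset \emph{sonar}, which has $60$ attributes but only $208$ objects. We have not checked whether that dataset meets the conditions.

\section{Conclusion and future work}\label{sec:conclusion}
We studied how the granularity of the weighted FQFRS models depends on the number of attributes. On random datasets with independent attributes and a fixed quantifier, all four models become exactly granular for all concepts at once. YWIS needs only a bounded number of attributes, and for the others a multiple of $\log n/\log\log n$ suffices. On uniform datasets with $1-\alpha<\sigma$, the optimal multiples are $2$ for the WOWA models, $4/3$ for YWIC and $1$ for YWIC on crisp concepts. Below these thresholds, and for $m\geq m_0$, the largest defects have order $m^{-1}$, $m^{-3/2}$ and $m^{-2}$.

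Several questions remain open. Copies of a single attribute leave the relation unchanged, so for dependent attributes $m$ would have to be replaced by some effective number of attributes. We have not treated categorical attributes, scales estimated from the data, or the boundary cases $\theta\lambda=2$ and, for YWIC, $\tau=\sigma$. Finally, we did not optimize the constants. Realistic values for $m_0$ in Theorem~\ref{thm:ywis} would show when YWIS can be used for rule induction without any correction.

\begin{thebibliography}{99}
\bibitem{pawlak} Z. Pawlak, Rough sets, International Journal of Computer and Information Sciences 11 (1982) 341--356.
\bibitem{dubois} D. Dubois, H. Prade, Rough fuzzy sets and fuzzy rough sets, International Journal of General Systems 17 (1990) 191--209.
\bibitem{fqfrs} A. Theerens, C. Cornelis, Fuzzy rough sets based on fuzzy quantification, Fuzzy Sets and Systems 473 (2023) 108704.
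\bibitem{torra} V. Torra, The weighted OWA operator, International Journal of Intelligent Systems 12 (1997) 153--166.
\bibitem{yager} R.R. Yager, Quantifier guided aggregation using OWA operators, International Journal of Intelligent Systems 11 (1996) 49--73.
\bibitem{degang} D. Chen, Y. Yang, H. Wang, Granular computing based on fuzzy similarity relations, Soft Computing 15 (2011) 1161--1172.
\bibitem{palangetic} M. Palangeti\'c, C. Cornelis, S. Greco, R. S\l owi\'nski, Granular representation of OWA-based fuzzy rough sets, Fuzzy Sets and Systems 440 (2022) 112--130.
\bibitem{source} A. Theerens, C. Cornelis, On the granular representation of fuzzy quantifier-based fuzzy rough sets, arXiv:2312.16704 (2023).
\bibitem{beyer} K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft, When is ``nearest neighbor'' meaningful?, in: Database Theory, ICDT'99, Springer, 1999, pp. 217--235.
\bibitem{pestov} V. Pestov, On the geometry of similarity search: dimensionality curse and concentration of measure, Information Processing Letters 73 (2000) 47--51.
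\bibitem{gorban} A.N. Gorban, V.A. Makarov, I.Y. Tyukin, High-dimensional brain in a high-dimensional world: blessing of dimensionality, arXiv:2001.04959 (2020).
\bibitem{penrose} M. Penrose, Random Geometric Graphs, Oxford University Press, 2003.
\bibitem{wang} Z. Wang, G.J. Klir, Generalized Measure Theory, Springer, 2009.
\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13--30.
\bibitem{massart} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, Annals of Probability 18 (1990) 1269--1283.
\bibitem{petrov} V.V. Petrov, Sums of Independent Random Variables, Springer, 1975.
\bibitem{ogryczak} W. Ogryczak, A. Tamir, Minimizing the sum of the $k$ largest functions in linear time, Information Processing Letters 85 (2003) 117--122.
\end{thebibliography}
\end{document}
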